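\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Global Convergence of the Damped Aurora Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the inner loop of the Aurora optimizer converges from every tall full-rank matrix without zero rows, for every damping parameter $\beta\in[0,1/2]$. This range includes the value used in Aurora's speedrun experiments. The original convergence theorem is local, assumes regularity and omits the damping, and the known global results for frame scaling also concern the undamped iteration. The limit has uniform row norms whenever row rescaling and orthogonalization can approach uniformity at all. In that case convergence is linear, with an explicit rate, if exact balancing is possible, and has order exactly $k^{-1/2}$ otherwise. For every $\beta<1$ the same conclusions hold near the whole constraint set, including its irregular points. Some restriction on the damping is necessary: for every $\beta$ close enough to $1$ we construct a matrix that can be balanced exactly but on which Aurora oscillates forever.
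\end{abstract}

\section{Introduction}

Aurora, introduced by Dewulf, Pai, Yang, Zhang and Keigwin~\cite{aurora}, is a variant of the Muon optimizer for tall weight matrices. It seeks an update that has orthonormal columns and rows of equal length, and it computes one by alternating a row rescaling with a polar factor. The main theorem of that paper~\cite[Theorem~4.1]{aurora} says that plain alternating projection between the two constraints converges linearly when started close to a regular point of their intersection.

The algorithm itself~\cite[Algorithm~3]{aurora} falls outside this theorem. It starts from a momentum buffer, which need not be close to the intersection. It also replaces row normalization by a geometric moving average of past row norms, with a damping parameter $\beta\in(0,1)$. The theorem describes $\beta=0$, whereas the reported speedrun uses $\beta=1/2$.

Damping changes the nature of the problem. In logarithmic coordinates it is heavy-ball momentum, and momentum can make scaling algorithms cycle~\cite{lemley}. We prove that this never happens to Aurora for $\beta\le1/2$, whatever the shape or conditioning of the input.

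\paragraph{Contributions.} We prove three results about the algorithm as written, with exact polar factors.
\begin{enumerate}
\item \textbf{Global convergence with damping.} For $\beta\le 1/2$ the iterates converge from every full-rank input without zero rows. We identify the limiting row norms and determine the rate whenever they are uniform (Theorem~\ref{thm:global}). The main new ingredient is an identity that writes each step as a convex combination of quantities controlled by trace inequalities.
\item \textbf{Local convergence without regularity.} For every $\beta<1$ the same conclusions hold on a neighborhood of the entire constraint set. A point is regular exactly when all nearby starts converge linearly (Theorem~\ref{thm:local}).
\item \textbf{Oscillation under heavy damping.} Global convergence fails for every $\beta$ sufficiently close to $1$ (Theorem~\ref{thm:cycle}).
\end{enumerate}

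\paragraph{Organization.} Section~\ref{sec:background} defines the iteration and reviews earlier work. Section~\ref{sec:momentum} develops the estimates that control the damping. Section~\ref{sec:main} states the three theorems, and Section~\ref{sec:discussion} lists what remains open. The proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries and Related Work}\label{sec:background}

\textbf{Notation.} Throughout, $m>n\ge1$, $r=n/m$, $\beta\in[0,1)$ and $\alpha=1-\beta$. Exponentials, logarithms and quotients of vectors are entrywise, and $\avg(v)$ is the mean of the entries of $v$. We write $\odot$ for the Hadamard product, $M_I$ for the rows of $M$ indexed by $I$, and $\one_I$ for the indicator vector of $I$. For $Y$ of full column rank, $\polar(Y)=Y(Y^\top Y)^{-1/2}$. The constraint set is
\[
\mathcal M=\{U\in\R^{m\times n}:U^\top U=I_n,\ \diag(UU^\top)=r\one\}.
\]
As in~\cite{aurora}, $U\in\mathcal M$ is \emph{regular} if $\ker(rI_m-P\odot P)=\operatorname{span}\{\one\}$ for $P=UU^\top$. Unless stated otherwise, constants $c,C>0$ and implied constants may depend on the input and on $\beta$, but not on the iteration index.

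\subsection{The Aurora Iteration}

Call $M\in\R^{m\times n}$ \emph{admissible} if it has rank $n$ and no zero row. Starting from $X_0=M/\|M\|_F$ and $D_{-1}=I_m$, Aurora computes
\begin{equation}\label{eq:aurora}
D_k=D_{k-1}^{\beta}\,\diag\big(\|(X_k)_{1,:}\|,\dots,\|(X_k)_{m,:}\|\big)^{1-\beta},
\qquad
X_{k+1}=\polar\big(\sqrt r\,D_k^{-1}X_k\big).
\end{equation}
For $k\ge1$ let $P_k=X_kX_k^\top$, and let $\ell_k=\diag(P_k)$ be the vector of leverage scores.

Let $\mathcal B$ be the family of \emph{bases} of $M$, that is, of $n$-sets $B$ with $\det M_B\ne0$. By Edmonds' theorem~\cite{edmonds}, the basis polytope is
\[
\mathcal P(M):=\operatorname{conv}\{\one_B:B\in\mathcal B\}
=\{v\ge0:\langle \one,v\rangle=n,\ \langle\one_I,v\rangle\le\rank M_I\text{ for all }I\}.
\]
Its role in balancing vectors goes back to Barthe~\cite{barthe}.

\begin{definition}
An admissible $M$ is \emph{scalable} if $r\one$ lies in the relative interior of $\mathcal P(M)$, \emph{critical} if $r\one$ lies on its relative boundary, and \emph{deficient} otherwise. We write $p$ for the unique minimizer of $\sum_iv_i\log v_i$ over $\mathcal P(M)$.
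\end{definition}

The vector $p$ is Fujishige's lexicographically optimal base~\cite{fujishige}. It equals $r\one$ exactly when $M$ is not deficient, which means that $\rank M_I\ge r|I|$ for all $I$. If every $n$ rows of $M$ are independent, then $M$ is scalable, so almost every matrix is scalable.

\subsection{Scaling With and Without Momentum}

For $\beta=0$, iteration~\eqref{eq:aurora} is the alternating projection method of Tropp et al.~\cite{tropp}, and it is equivalent to Tyler's iteration. Global convergence is classical when $\rank M_I>r|I|$ for all nonempty proper $I$~\cite{tyler,kent}, and Franks and Moitra~\cite{franks} obtain linear rates through operator scaling. Lerman and Zhang~\cite{lerman} prove convergence in the presence of a unique critical subspace. Holmes~\cite{holmes} finds the exact $1/k$ expansion of the leverage scores in that case, and reports a rate dichotomy from a companion paper. For Sinkhorn's matrix scaling algorithm, Wang~\cite{wang} proves the sharp $1/k$ rate. Limits on inputs that cannot be scaled are studied in~\cite{hayashi,hirai}. None of these iterations has momentum, and we claim no novelty at $\beta=0$.

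For overrelaxed and accelerated scaling methods, the guarantees we know of are local, use a safeguard, or restrict the parameter to a range that depends on the input~\cite{thibault,lehmann,soma,chen}. Lemley~\cite{lemley}, extending work of Ma, shows that one extrapolated Sinkhorn method converges when the cross-ratios are small and can have attracting cycles otherwise.

The closest general result on momentum is due to Oikonomidis, Quan and Patrinos~\cite{oqp}. They analyze moving averages of nonlinearly preconditioned gradients for $\beta<1/2$, with an even reference function. Aurora has this form, but its reference function $r\sum_i(e^{v_i}-1-v_i)$ grows exponentially on one side and linearly on the other, so that analysis does not apply. To our knowledge, \eqref{eq:aurora} was not known to converge globally for any $\beta>0$.

\section{Damping as Momentum}\label{sec:momentum}

\subsection{Logarithmic Coordinates}

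For $k\ge0$ put $g_k=\log\big(m\diag(X_kX_k^\top)/\|X_k\|_F^2\big)$, so that $\ell_k=re^{g_k}$ for $k\ge1$. Set $g_k=0$ for $k<0$ and $u_k=x_k=0$ for $k\le0$. Define the remaining terms so that, for all $k\in\Z$,
\begin{equation}\label{eq:hb}
u_{k+1}=\beta u_k-\alpha g_k,\qquad x_{k+1}=x_k+u_{k+1},\qquad \tau_k=x_k-g_k .
\end{equation}
By induction, $D_k^{-1}$ is a positive multiple of $\diag(e^{u_{k+1}/2})$. Hence
\[
X_{k+1}=\polar\big(\diag(e^{u_{k+1}/2})X_k\big),\qquad X_k=\diag(e^{x_k/2})MR_k
\]
with $R_k$ invertible. Let $a_i^\top$ be the rows of $M$ and let $\Sigma_k=M^\top\diag(e^{x_k})M$. For $k\ge1$, orthonormality gives $R_kR_k^\top=\Sigma_k^{-1}$, so
\begin{equation}\label{eq:tau}
\ell_{k,i}=e^{x_{k,i}}a_i^\top\Sigma_k^{-1}a_i,\qquad re^{-\tau_{k,i}}=a_i^\top\Sigma_k^{-1}a_i .
\end{equation}

We use the standard potential, expanded by the Cauchy--Binet formula:
\[
f(x)=\log\det\big(M^\top\diag(e^x)M\big)=\log\sum_{B\in\mathcal B}(\det M_B)^2e^{\langle\one_B,x\rangle}.
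\]
Let $\nu_x$ be the probability law on $\mathcal B$ proportional to the summands. Then $\nabla f(x)$ and $\nabla^2f(x)$ are the mean and covariance of $\one_B$ under $\nu_x$. In particular $\nabla f(x)$ lies in the relative interior of $\mathcal P(M)$. The third derivatives of $f$ are third central moments, so they are bounded in terms of $m$ alone. For $k\ge1$,
\[
\nu_{x_k}(B)=\big(\det(X_k)_B\big)^2,\qquad\nabla f(x_k)=\ell_k,\qquad\nabla^2f(x_k)=\diag(\ell_k)-P_k\odot P_k .
\]
Since $\sum_j(P_k)_{ij}^2=\ell_{k,i}$, the quadratic form of this Hessian is
\[
Q_k(v)=\tfrac12\sum_{i,j}(P_k)_{ij}^2(v_i-v_j)^2 .
\]

\subsection{An Averaging Identity}

Far from balance, we control the steps $u_k$ directly instead of seeking descent of a potential. For $t\ge1$ define
\[
A_{k,t}=g_{k-t}+\frac2t\,(\tau_k-\tau_{k-t}).
\]

\begin{prop}\label{prop:identity}
Let $0\le\beta\le1/2$ and, with the convention $0^0=1$, put
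\[
\theta=\frac{1-2\beta}{2-3\beta}\in[0,\tfrac12],\qquad \omega_t=\frac\alpha2\,t\,\beta^{t-1}(\alpha t+1-3\beta).
\]
Then $\omega_t\ge0$, $\sum_{t\ge1}\omega_t=1$, and for all $k$
\begin{equation}\label{eq:identity}
u_{k+1}=\theta u_k+(1-\theta)\sum_{t\ge1}\omega_tA_{k,t},
\qquad
g_k+2u_{k+1}=\frac\beta\alpha u_k+\frac{1-2\beta}\alpha u_{k+1}.
\end{equation}
\end{prop}

Both right-hand sides are convex combinations, and both stop being so when $\beta$ passes $1/2$. The next proposition links them through the quantity $Z_k=\frac1n\tr\big[(\Sigma_{k-1}^{-1}\Sigma_k)^2\big]$.

\begin{prop}\label{prop:trace}
For every $\beta$ and all $1\le t<k$,
\[
\avg(e^{A_{k,t}})\le\frac1t\sum_{s=k-t+1}^kZ_s,
\qquad
Z_k=\avg(e^{g_{k-1}+2u_k})-\frac1nQ_{k-1}(e^{u_k}).
\]
\end{prop}

Up to a summable error from the initialization, these propositions bound $\avg(e^{u_{k+1}})$ by a weighted average of its own past values, minus a dissipation term. This forces the leverage scores to settle.

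\begin{prop}\label{prop:leverage}
If $M$ is admissible and $0\le\beta\le1/2$, then all entries of $p$ are positive and $\ell_k\to p$.
\end{prop}

\section{Convergence of Aurora}\label{sec:main}

\subsection{Global Convergence}

For $\lambda\in(0,1]$, let $\rho_\beta(\lambda)$ be the largest modulus of a root of Polyak's heavy-ball polynomial~\cite{polyak}
\begin{equation}\label{eq:poly}
z^2-(1+\beta-\alpha\lambda)z+\beta .
\end{equation}
The roots have product $\beta$ and sum in $[2\beta,1+\beta)$. Hence $\rho_\beta$ is nonincreasing and $\sqrt\beta\le\rho_\beta(\lambda)<1$.

\begin{theorem}[Global convergence of damped Aurora]\label{thm:global}
Let $M$ be admissible and $0\le\beta\le1/2$. Then the iterates~\eqref{eq:aurora} converge to a matrix $X_\infty$ with orthonormal columns and squared row norms $p$, and
\[
\|\ell_k-p\|=O(k^{-1}),\qquad\|X_k-X_\infty\|_F=O(k^{-1/2}).
\]
Moreover:
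\begin{enumerate}
\item[(a)] If $M$ is scalable, then $X_\infty\in\mathcal M$ and
\[
\limsup_{k\to\infty}\|X_k-X_\infty\|_F^{1/k}\le\rho_\beta(\mu)<1,
\]
where $\mu$ is the smallest positive eigenvalue of $I_m-r^{-1}P_\infty\odot P_\infty$ and $P_\infty=X_\infty X_\infty^\top$. The number $\mu$ does not depend on $\beta$.
\item[(b)] If $M$ is critical, then $X_\infty\in\mathcal M$, $\|\ell_k-r\one\|=\Theta(k^{-1})$ and $\|X_k-X_\infty\|_F=\Theta(k^{-1/2})$.
\item[(c)] If $M$ is deficient, then no method that alternates positive row rescalings with polar steps, started from $M$, can approach $\mathcal M$.
\end{enumerate}
\end{theorem}

Part (a) shows when damping helps. The polynomial~\eqref{eq:poly} with $\lambda=\mu$ takes the value $\beta\mu^2$ at $z=1-\mu$. It follows that $\rho_\beta(\mu)$ is below the undamped rate $\rho_0(\mu)=1-\mu$ exactly when $0<\beta<(1-\mu)^2$.

\subsection{Local Convergence for Arbitrary Damping}

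Near the constraint set, the restriction on $\beta$ can be dropped.

\begin{theorem}[Local convergence without regularity]\label{thm:local}
For every $\beta\in[0,1)$ there is $\eta=\eta(m,n,\beta)>0$ such that every $M$ within Frobenius distance $\eta$ of $\mathcal M$ is scalable or critical, and all conclusions of Theorem~\ref{thm:global} hold for it. If $U\in\mathcal M$ is regular, then every $M$ close enough to $U$ is scalable. If $U$ is not regular, then it is a limit of critical matrices.
\end{theorem}

Taking $\beta=0$ and $U$ regular recovers~\cite[Theorem~4.1]{aurora}. Thus regularity is not needed for convergence, and it is exactly what is needed for a linear rate from all nearby starts.

\subsection{Oscillation Under Heavy Damping}

\begin{theorem}[Failure of global convergence]\label{thm:cycle}
There is $\beta_0<1$ such that, for every $\beta\in(\beta_0,1)$, there is a scalable matrix $M$ whose iterates~\eqref{eq:aurora} do not converge and stay a positive distance from $\mathcal M$.
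\end{theorem}

In the construction, groups of rows oscillate with staggered phases and drive one another at resonance. Cyclic symmetry has been used before to make other momentum methods cycle, by Goujaud, Taylor and Dieuleveut~\cite{goujaud} and by Ma (see~\cite{lemley}).

\section{Discussion and Future Work}\label{sec:discussion}

Any damping up to $1/2$ is safe for Aurora's inner loop on every admissible input, while damping close to $1$ is safe only locally. We do not know whether $1/2$ is the true threshold. It is where the averaging identity loses positivity, but our counterexamples need $\beta$ near $1$ and very large dimensions.

Our results concern exact polar factors and are asymptotic in the number of inner steps, as is the theorem they extend. In training, only two or three steps are taken, with Newton--Schulz approximations. Explicit bounds in that regime remain open.

\appendix
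\section{Proofs from the Main Text}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Let $\lambda_t=\beta^{t-1}(\alpha t+1-3\beta)$, so that $\omega_t=\frac\alpha2t\lambda_t$. We have $\lambda_t\ge0$ because $\alpha t+1-3\beta\ge2-4\beta$. Summing geometric series gives
\[
\sum_{t\ge1}t\lambda_t=\frac2\alpha,\qquad T_s:=\sum_{t>s}\lambda_t=\frac{\beta^s(\alpha s+2-3\beta)}\alpha\quad(s\ge0).
\]
In particular $\sum_t\omega_t=1$. By~\eqref{eq:hb}, $g_j=(\beta u_j-u_{j+1})/\alpha$. This gives the second identity in~\eqref{eq:identity}, and also
\[
tA_{k,t}=\frac{t+2}\alpha(\beta u_{k-t}-u_{k-t+1})-\frac2\alpha(\beta u_k-u_{k+1})+2\sum_{s=0}^{t-1}u_{k-s}.
\]
Multiply by $\lambda_t$ and sum over $t$. The series converges absolutely, and the coefficients are
\begin{align*}
u_{k+1}:&\quad 2T_0/\alpha=2(2-3\beta)/\alpha^2,\\
u_k:&\quad-3\lambda_1/\alpha+2(1-\beta/\alpha)T_0=-2(1-2\beta)/\alpha^2,\\
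u_{k-s}\ (s\ge1):&\quad\big[\beta(s+2)\lambda_s-(s+3)\lambda_{s+1}\big]/\alpha+2T_s=0.
\end{align*}
In the last line the bracket equals $-2\beta^s(\alpha s+2-3\beta)$. Therefore
\[
\alpha\sum_t\omega_tA_{k,t}=(2-3\beta)u_{k+1}-(1-2\beta)u_k,
\]
which is the first identity because $1-\theta=\alpha/(2-3\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Let $j=k-t\ge1$ and $S=\Sigma_j^{-1/2}\Sigma_k\Sigma_j^{-1/2}$. Let $b_i$ be the unit vector in the direction of $\Sigma_j^{-1/2}a_i$. By~\eqref{eq:tau},
\[
\sum_i\ell_{j,i}b_ib_i^\top=I_n,\qquad e^{\tau_{k,i}-\tau_{j,i}}=(b_i^\top S^{-1}b_i)^{-1}.
\]
Jensen's inequality for $y\mapsto y^{-2/t}$, applied in an eigenbasis of $S$, gives
\[
\avg(e^{A_{k,t}})=\frac1n\sum_i\ell_{j,i}(b_i^\top S^{-1}b_i)^{-2/t}\le\frac1n\sum_i\ell_{j,i}\,b_i^\top S^{2/t}b_i=\frac1n\tr S^{2/t}.
\]
Now $S=G^\top G$, where $G=G_k\cdots G_{j+1}$ and $G_s=\Sigma_s^{1/2}\Sigma_{s-1}^{-1/2}$. Horn's inequality~\cite{horn} says that the decreasingly ordered singular values $(\sigma_i(G))_i$ of a product are log-majorized by $(\prod_s\sigma_i(G_s))_i$. Consequently $\sum_i\sigma_i(G)^c\le\sum_i\prod_s\sigma_i(G_s)^c$ for every $c>0$. With the AM--GM inequality,
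\[
\tr S^{2/t}=\sum_i\sigma_i(G)^{4/t}\le\sum_i\prod_{s=j+1}^k\sigma_i(G_s)^{4/t}\le\frac1t\sum_{s=j+1}^k\sum_i\sigma_i(G_s)^4=\frac nt\sum_{s=j+1}^kZ_s .
\]

For the second claim, $X_{k-1}^\top\diag(e^{u_k})X_{k-1}=R_{k-1}^\top\Sigma_kR_{k-1}$ is similar to $\Sigma_{k-1}^{-1}\Sigma_k$. Hence
\[
nZ_k=\sum_{i,i'}(P_{k-1})_{ii'}^2e^{u_{k,i}+u_{k,i'}}=\sum_i\ell_{k-1,i}e^{2u_{k,i}}-Q_{k-1}(e^{u_k}).
\]
Divide by $n$ and use $\ell_{k-1}=re^{g_{k-1}}$.
\end{proof}

\begin{lemma}\label{lem:step}
If $(u_k)$ is bounded, then $\|X_{k+1}-X_k\|_F^2\le CQ_k(u_{k+1})$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Put $D=\diag(e^{u_{k+1}/2})$, $S=X_k^\top DX_k\succeq cI$ and $Y=(I-P_k)DX_k$. Then $X_{k+1}=\polar(X_kS+Y)$ and $X_k=\polar(X_kS)$. For $t\in[0,1]$ the matrices $X_kS+tY$ are bounded and have Gram matrix $S^2+t^2Y^\top Y\succeq c^2I$. The derivative of $\polar$ is therefore bounded along this segment, uniformly in $k$. Finally, $\|Y\|_F^2=Q_k(e^{u_{k+1}/2})\le CQ_k(u_{k+1})$.
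\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leverage}]
\emph{Step 1: the steps are bounded and dissipate.} Define
\[
W_k=\avg(e^{u_k}),\qquad\overline W_k=\max_{j\le k}W_j\ge1,\qquad V_k=\frac\beta\alpha W_{k-1}+\frac{1-2\beta}\alpha W_k,
\]
and $d_k=\frac1nQ_{k-1}(e^{u_k})\ge0$ for $k\ge2$. By convexity of the exponential, the second parts of Propositions~\ref{prop:identity} and~\ref{prop:trace} give $Z_k\le V_k-d_k$. Hence
\begin{equation}\label{eq:short}
\avg(e^{A_{k,t}})\le\frac1t\sum_{s=k-t+1}^kV_s-\frac{d_k}t\le\overline W_k\qquad(1\le t<k).
\end{equation}
For $t\ge k\ge2$, the vector
\[
A_{k,t}-\frac{k-1}tA_{k,k-1}=g_{k-t}-\frac{k-1}tg_1+\frac2t(\tau_1-\tau_{k-t})
\]
is bounded uniformly in $k$ and $t$. Since $e^{\lambda a}\le1+e^a$ for $\lambda\in[0,1]$, we get $\avg(e^{A_{k,t}})\le C\overline W_k$ for these $t$.

Now apply Jensen's inequality to the first identity in~\eqref{eq:identity}. For $k\ge3$,
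\[
W_{k+1}\le\theta W_k+(1-\theta)\sum_{t\ge1}\frac{\omega_t}t\sum_{s=k-t+1}^kV_s-c\,d_k+\varepsilon_k\overline W_k,
\]
where $c=(1-\theta)(\omega_1+\omega_2/2)>0$ and $\varepsilon_k=C\sum_{t\ge k}\omega_t$ is summable. Here we have added the nonnegative terms with $t\ge k$ to the double sum. Collecting coefficients,
\begin{equation}\label{eq:renewal}
W_{k+1}\le\sum_{j\ge0}w_jW_{k-j}-c\,d_k+\varepsilon_k\overline W_k,
\end{equation}
where $(w_j)$ is a probability vector that does not depend on $k$ and has an exponential tail. So $\overline W_{k+1}\le(1+\varepsilon_k)\overline W_k$, and $(W_k)$ is bounded. Telescoping gives $\sum_{k=3}^K(W_{k-j}-W_{k+1})\le(j+1)\sup_kW_k$ for all $K$. Summing~\eqref{eq:renewal} over $k$ therefore gives $\sum_kd_k<\infty$.

The bound on $W_k$ bounds the entries of $u_k$ from above. Since $g_{k,i}\le\log m$, \eqref{eq:hb} bounds them from below. Thus $u_k$ and $g_k=(\beta u_k-u_{k+1})/\alpha$ are bounded, and the entries of $\ell_k$ are bounded away from zero. As $u_k$ is bounded, $d_k\to0$ implies $Q_k(u_{k+1})\to0$.

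\emph{Step 2: the leverage scores converge.} By Lemma~\ref{lem:step}, $X_{k+1}-X_k\to0$, and so $g_{k+1}-g_k\to0$. The relation
\[
u_{k+1}+g_k=\beta(u_k+g_{k-1})+\beta(g_k-g_{k-1})
\]
then gives $u_{k+1}+g_k\to0$, whence $Q_k(g_k)\to0$. Every limit point $P$ of $(P_k)$ therefore has $P_{ij}=0$ whenever $P_{ii}\ne P_{jj}$. So $P$ is block diagonal over the level sets of its diagonal. Each block is a projector with constant diagonal and integer trace, so each $P_{ii}$ is a fraction with denominator at most $m$. The bounded sequence $(\ell_k)$ thus has finitely many limit points, and its increments tend to zero. Hence it converges to some positive $\ell_\infty\in\mathcal P(M)$.

\emph{Step 3: the limit is $p$.} Let $\gamma=\log(\ell_\infty/r)$. Then $u_k\to-\gamma$ and $x_k=-k\gamma+o(k)$. So $\nu_{x_k}$ concentrates on the bases that minimize $\langle\one_B,\gamma\rangle$, and its limiting mean $\ell_\infty$ minimizes $\langle v,\gamma\rangle$ over $\mathcal P(M)$. Since $\langle\one,v\rangle$ is constant on $\mathcal P(M)$, this is the first-order optimality condition for the convex function $\sum_iv_i\log v_i$. Hence $\ell_\infty=p$.
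\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

The two lemmas below hold for every $\beta\in[0,1)$, assuming that $p$ has positive entries. Put
\[
\gamma=\log(p/r),\qquad h_k=g_k-\gamma,\qquad v_k=u_k+\gamma,\qquad s_k=\|h_k\|+\beta\|v_k\|.
\]
Then $v_{k+1}=\beta v_k-\alpha h_k$, and $h_k=\log(\ell_k/p)$ for $k\ge1$. Optimality of $p$ gives
\begin{equation}\label{eq:opt}
\langle\one_B-p,\gamma\rangle\ge0\qquad(B\in\mathcal B).
\end{equation}
The function
\[
F(x)=f(x)-\langle p,x\rangle=\log\sum_{B\in\mathcal B}(\det M_B)^2e^{\langle\one_B-p,x\rangle}
\]
is bounded below because $p\in\mathcal P(M)$. With $\langle a,b\rangle_p=\sum_ip_ia_ib_i$, the usual heavy-ball energy is
\[
E_k=F(x_k)-\inf F+\frac\beta{2\alpha}\|v_k\|_p^2\ge0 .
\]

\begin{lemma}\label{lem:descent}
There are $c,s_*>0$, depending only on $m$, $p$ and $\beta$, such that $E_{k+1}\le E_k-cs_k^2$ whenever $k\ge1$ and $s_k\le s_*$.
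\end{lemma}

\begin{proof}
By~\eqref{eq:opt}, $F(x_{k+1})\le F(x_{k+1}+\gamma)=F(x_k+v_{k+1})$. Expand at $x_k$, using $\nabla F(x_k)=p\odot(e^{h_k}-\one)$, the bound $\nabla^2F(x_k)\preceq\diag(\ell_k)$ and the uniform bound on third derivatives. For $s_k\le1$ this gives
\[
F(x_{k+1})\le F(x_k)+\langle h_k,v_{k+1}\rangle_p+\tfrac12\|v_{k+1}\|_p^2+O(s_k^3).
\]
Substituting $h_k=(\beta v_k-v_{k+1})/\alpha$ yields
\[
E_{k+1}-E_k\le-\tfrac12\|v_{k+1}\|_p^2-\frac\beta{2\alpha}\|v_{k+1}-v_k\|_p^2+O(s_k^3).
\]
The two quadratic terms together are at most $-2cs_k^2$ for some $c>0$, both when $\beta=0$ and when $\beta>0$. All constants depend only on $m,p,\beta$, so a small enough $s_*$ absorbs the remainder.
\end{proof}

\begin{lemma}\label{lem:rates}
If $\ell_k\to p$, then $X_k$ converges, and the two upper bounds and parts (a) and (b) of Theorem~\ref{thm:global} hold.
\end{lemma}

\begin{proof}
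We separate the motion within a face of $\mathcal P(M)$ from the mass outside that face. Holmes~\cite{holmes} uses such a splitting for the undamped iteration with two blocks.

By assumption $h_k\to0$, so $v_k\to0$ and $x_k=-k\gamma+o(k)$. Some basis attains equality in~\eqref{eq:opt}, so the bases with strict inequality have $\nu_{x_k}$-mass $O(e^{-ck})$. Consequently
\begin{equation}\label{eq:drift}
\nabla f(x_k+\gamma)=\ell_k+O(e^{-ck}),\qquad Q_k(\gamma)=O(e^{-ck}).
\end{equation}

\emph{Step 1: the mass outside the face.} Let $\mathcal B_0$ consist of the bases whose indicators lie in the smallest face of $\mathcal P(M)$ containing $p$. Define $F_0$ like $F$, with the sum restricted to $\mathcal B_0$. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{span}\{\one_B-p:B\in\mathcal B_0\}$. Here $\mathcal V\ne0$, since a positive vector is not a vertex. Equality holds in~\eqref{eq:opt} on $\mathcal B_0$, so $\Pi\gamma=0$.

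We have $F_0=F_0\circ\Pi$. Since $p$ is in the relative interior of its face, $F_0$ is coercive on $\mathcal V$, and its Hessian is positive definite there. Let $x_*\in\mathcal V$ be its minimizer, and put
\[
H=\nabla^2F_0(x_*),\qquad y_k=\Pi x_k-x_*,\qquad q_k=\nu_{x_k}(\mathcal B\setminus\mathcal B_0).
\]
Some affine function vanishes on the face and is at least $1$ at all other vertices. Taking its mean under $\nu_{x_k}$ gives
\begin{equation}\label{eq:q}
q_k\le C\|\ell_k-p\|.
\end{equation}
Conditioning $\nu_{x_k}$ on $\mathcal B_0$ gives
\begin{equation}\label{eq:face}
F(x_k)=F_0(x_k)-\log(1-q_k),\qquad\nabla^jF(x_k)=\nabla^jF_0(x_k)+O(q_k)\quad(j=1,2).
\end{equation}
So $\nabla F_0(x_k)=O(\|h_k\|)$, which tends to zero. As $F_0$ is convex with a nondegenerate minimum on $\mathcal V$, we get $y_k=O(\|h_k\|)$. Since $F\ge F_0$, it follows that $\inf F=F_0(x_*)$ and that $q_k\le E_k\le Cs_k$ for large $k$. Lemma~\ref{lem:descent} now gives $E_{k+1}\le E_k-cE_k^2$ for large $k$. Hence $q_k\le E_k=O(1/k)$.

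\emph{Step 2: linearization.} By~\eqref{eq:face}, $H=\lim_k\nabla^2f(x_k)$, so $0\preceq H\preceq\diag(p)$. Thus $L=\diag(p)^{-1}H$ is diagonalizable, with spectrum in $[0,1]$ and kernel $\mathcal V^\perp$. Let $\mu$ be its smallest positive eigenvalue, which depends only on $M$. We have
\[
h_k=Ly_k+O(\|y_k\|^2+q_k),\qquad v_{k+1}=\beta v_k-\alpha h_k,\qquad y_{k+1}=y_k+\Pi v_{k+1}.
\]
So $\zeta_k=(y_k,v_k)\in\mathcal V\times\R^m$ satisfies $\zeta_{k+1}=J\zeta_k+O(\|\zeta_k\|^2+q_k)$ for a fixed linear map $J$.

On the invariant subspace $\{0\}\times\mathcal V^\perp$, the map $J$ is multiplication by $\beta$. On the quotient, its eigenvalues are the roots of~\eqref{eq:poly}, where $\lambda$ ranges over the eigenvalues of $\Pi L|_{\mathcal V}$. These $\lambda$ are the positive eigenvalues of $L$. So $J$ has spectral radius $\rho_\beta(\mu)$. Since $\zeta_k\to0$, for every $\rho\in(\rho_\beta(\mu),1)$ there is a norm $|\cdot|$ such that
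\begin{equation}\label{eq:contract}
|\zeta_{k+1}|\le\rho|\zeta_k|+Cq_k\qquad\text{for large }k.
\end{equation}
Hence $y_k$, $v_k$, $h_k$ and $\ell_k-p$ are all $O(1/k)$.

\emph{Step 3: finite length.} On the segment from $x_k$ to $x_k+v_{k+1}=x_{k+1}+\gamma$, the Hessian of $f$ is $H+O(1/k)$. With~\eqref{eq:drift}, this gives $h_{k+1}=h_k+Lv_{k+1}+O(k^{-2})$. Therefore
\[
Lv_{k+1}=\beta Lv_k-\alpha Lh_k,\qquad Lh_{k+1}=Lh_k+L(Lv_{k+1})+O(k^{-2}).
\]
This is a linear recursion for a pair of vectors in the range of $L$. Its eigenvalues are again the roots of~\eqref{eq:poly} with $\lambda>0$, so $Lv_k=O(k^{-2})$. Thus
\[
Q_k(v_{k+1})=v_{k+1}^\top\big(H+O(1/k)\big)v_{k+1}=O(k^{-3}).
\]
Since $Q_k(u_{k+1})\le2Q_k(v_{k+1})+2Q_k(\gamma)$, Lemma~\ref{lem:step} and~\eqref{eq:drift} give $\|X_{k+1}-X_k\|_F=O(k^{-3/2})$. So $X_k$ converges, with error $O(k^{-1/2})$.

\emph{Step 4: scalable inputs.} Here $p=r\one$, $\gamma=0$, $q_k=0$ and $L=I_m-r^{-1}P_\infty\odot P_\infty$. By~\eqref{eq:contract}, $u_k=O(\rho^k)$ for every $\rho>\rho_\beta(\mu)$. Lemma~\ref{lem:step} gives (a).

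\emph{Step 5: critical inputs.} Here $p=r\one$, $\gamma=0$ and $q_k>0$. By the definition of $\nu_x$,
\[
|\log(q_{k+1}/q_k)|\le C\|u_{k+1}\|\to0 .
\]
Dividing~\eqref{eq:contract} by $q_{k+1}$ then shows that $|\zeta_k|/q_k$ is bounded. So $u_{k+1}=O(q_k)$, and the last display gives $|1/q_{k+1}-1/q_k|\le C$. Hence $q_k\ge c/k$, and~\eqref{eq:q} gives the lower bound for $\|\ell_k-r\one\|$. Finally, $q_k=\sum_{B\in\mathcal B\setminus\mathcal B_0}(\det(X_k)_B)^2$, and these minors vanish at $X_\infty$. So $q_k\le C\|X_k-X_\infty\|_F^2$, which gives the other lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Proposition~\ref{prop:leverage} and Lemma~\ref{lem:rates} give everything except (c). For (c), after any polar step the squared row norms have the form $\nabla f(x)$. They lie in the closed set $\mathcal P(M)$, which does not contain $r\one$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

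\begin{proof}
\emph{Step 1: a bound that is uniform in $M$.} We use the commutative case of the weight-margin inequality of B\"urgisser et al.~\cite{bfgoww}, and include a proof. Consider the convex hulls of indicator vectors of $n$-sets that do not contain $r\one$. There are finitely many, so their least distance $\delta=\delta(m,n)$ from $r\one$ is positive. We claim that if $M$ is admissible and $\varepsilon:=\|\nabla f(x)-r\one\|<\delta$, then $M$ is not deficient and
\begin{equation}\label{eq:margin}
F(x)-\inf F\le-\log(1-\varepsilon/\delta).
\end{equation}

Among measures $0\le\nu'\le\nu_x$ with $\sum_B\nu'(B)(\one_B-r\one)=0$, choose one of maximal mass $a$. By maximality, $r\one$ is not in the convex hull of the indicators in the support of $\nu_x-\nu'$. Hence $\varepsilon\ge(1-a)\delta$. In particular $a>0$, so $r\one\in\mathcal P(M)$ and $p=r\one$. For every $y$, Jensen's inequality gives
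\[
e^{F(x+y)-F(x)}\ge\sum_B\nu'(B)e^{\langle\one_B-r\one,y\rangle}\ge a\ge1-\varepsilon/\delta,
\]
which proves~\eqref{eq:margin}.

\emph{Step 2: convergence.} The set $\mathcal M$ is compact and consists of admissible matrices. So for small $\eta$ the input is admissible, and $g_0$, $u_1$ and $g_1$ tend to zero uniformly in $M$ as $\eta\to0$. By Step~1, $M$ is not deficient, and $s_1$ and $E_1$ also tend to zero uniformly.

By~\eqref{eq:tau}, $\|g_{k+1}-g_k\|_\infty\le2\|u_{k+1}\|_\infty$ for $k\ge1$. Hence $s_{k+1}\le C_1s_k$ with $C_1=C_1(m,\beta)$. With the constants of Lemma~\ref{lem:descent}, choose $\eta$ so that $s_1\le s_*$ and $C_1\sqrt{E_1/c}\le s_*$. If $s_1,\dots,s_k\le s_*$, then $c\sum_{j=1}^ks_j^2\le E_1$, and so $s_{k+1}\le s_*$. By induction $\sum_ks_k^2<\infty$. Thus $\ell_k\to r\one$, and Lemma~\ref{lem:rates} applies.

\emph{Step 3: the role of regularity.} Let $U\in\mathcal M$ and $P=UU^\top$. For the input $U$ we have $\nabla f(0)=r\one$, so $r\one$ is in the relative interior of $\mathcal P(U)$. The covariance of $\one_B$ under $\nu_0$ is $rI_m-P\odot P$, so regularity says that $\mathcal P(U)$ has dimension $m-1$. Nonzero minors persist, so $\mathcal P(M)\supseteq\mathcal P(U)$ for $M$ near $U$. If $U$ is regular, such $M$ are therefore scalable.

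If $U$ is not regular, then $\sum_{i,j}P_{ij}^2(v_i-v_j)^2=0$ for some nonconstant $v$. Let $I$ be a level set of $v$. The rows in $I$ are orthogonal to the other rows, so $\rank U_I=r|I|$ and $\rank U_{I^c}=n-r|I|$. Pick $i\in I$ and $j\notin I$, and form $M$ by adding a small nonzero multiple of row $i$ to row $j$.

Row $j$ of $U$ has leverage $r<1$, so it is a combination of the other rows. By orthogonality it is a combination of the other rows in $I^c$. Hence $\rank M_{I^c}=n-r|I|+1$, and some basis of $M$ has $|B\cap I|<r|I|$. The valid inequality $\langle\one_I,v\rangle\le r|I|$ thus defines a proper face of $\mathcal P(M)$. This face contains $r\one$, so $M$ is critical.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}

We first construct a periodic scalar orbit, and then a matrix whose row weights follow shifted copies of it. Write $a_+=\max(a,0)$.

\begin{lemma}\label{lem:orbit}
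For every $\beta<1$ close enough to $1$, there are an integer $N$ and functions $\xi,\hat\xi,\psi:\Z_N\to\R$ such that:
\begin{enumerate}
\item[(i)] $\xi(k+1)=2\beta\xi(k)-\beta\xi(k-1)+\alpha\psi(k)$ for all $k$;
\item[(ii)] $\psi=\min(\hat\xi,0)$, $\xi<\hat\xi$, and $\xi-\psi$ takes both signs;
\item[(iii)] if $\hat\xi(j)<\psi(k)$, then $\xi(s+k-j)-\hat\xi(s)>\psi(k)-\hat\xi(j)$ for some $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\beta=\cos^2\phi$ with $\phi\downarrow0$. Then $z=e^{\mathrm i\phi}\cos\phi$ solves $z^2=2\beta z-\beta$. Let $N=\lceil2\pi/\phi\rceil+1$ and $\kappa=N-2\pi/\phi\in[1,2)$. Define
\[
G(k)=\tan\phi\cdot\operatorname{Im}\frac{z^k}{1-z^N}\qquad(0\le k\le N).
\]
Then $G(0)=G(N)$, and since $\tan\phi\cdot\operatorname{Im}z=\alpha$, the function $G$ solves the recursion in (i) on $\Z_N$ with forcing $\one_{\{0\}}$. We have $1-z^N=(\pi-\mathrm i\kappa)\phi+O(\phi^2)$. So, uniformly in $k$,
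\[
G(k)=S(k)+o(1),\qquad S(k)=\frac{\pi\sin(2\pi k/N)+\kappa\cos(2\pi k/N)}{\pi^2+\kappa^2}.
\]

Let $|k|$ denote circular distance to $0$, and put
\[
w=\lfloor N^{2/3}\rfloor,\qquad\psi(k)=-(w-|k|)_+,\qquad\xi=G*\psi,
\]
with convolution on $\Z_N$. Then (i) holds. Since $\sum_k\psi(k)=-w^2$ and $w=o(N)$, we have $\xi=-w^2(S+o(1))$ uniformly. The sinusoid $S$ has $S(0)$ positive and bounded away from zero, and $w^2/N\to\infty$. For small $\phi$ it follows that $\xi<-w\le\psi$ wherever $\psi<0$. It also follows that a minimizer $s_0$ of $S$ satisfies
\[
\xi(s_0)>N,\qquad\xi(s)<0\quad\text{whenever }|s-s_0|\ge N/3 .
\]
Set $\hat\xi=\psi$ where $\psi<0$, and $\hat\xi=\xi_++\frac14$ elsewhere. Then (ii) holds.

Suppose $\hat\xi(j)<\psi(k)$. Then $\hat\xi(j)=\psi(j)$, $l:=k-j\ne0$, and $\psi(k)-\hat\xi(j)\le|l|$. Let $d=\max_s[\xi(s+l)-\xi_+(s)]$, so that $\xi_+(s+l)\le\xi_+(s)+d_+$ for all $s$. The integer $t=\lceil N/(3|l|)\rceil$ satisfies $N/3\le t|l|\le2N/3$, so $\xi_+(s_0-tl)=0$. Hence $N<\xi(s_0)\le td_+$, which gives $d>\frac32|l|$. Since $\hat\xi\le\xi_++\frac14$ and $d-\frac14>|l|$, (iii) follows.
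\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Fix $\beta$ and the data of Lemma~\ref{lem:orbit}. Let $\epsilon>0$ be smaller than the slack in each of the finitely many inequalities $\xi<\hat\xi$ and in each conclusion of (iii). We will choose a large real $\Lambda$, then a large integer $b$, and finally numbers $t_i>0$.

\emph{Step 1: the matrix.} Let $\mathcal T=\Z_N\cup\{*\}$. Put $m_i=b$ for $i\in\Z_N$ and $m_*=b^2$. Define a positive matrix $K$ indexed by $\mathcal T$ by
\[
K_{ij}=e^{-\Lambda\hat\xi(i+j)},\qquad K_{*j}=1/b,\qquad K_{i*}=K_{**}=1\qquad(i,j\in\Z_N).
\]
For each $j\in\mathcal T$, the space $\R^n$ has a block of $m_j$ coordinates and one further private coordinate. Thus $n=\sum_jm_j+N+1$. For $i\in\mathcal T$, let $c_i\in\R^n$ have entries $\sqrt{K_{ij}}$ on block $j$, entry $t_i$ at the private coordinate of $i$, and zeros at the other private coordinates. Put $\chi_i=\Lambda\xi(i)$ for $i\in\Z_N$ and $\chi_*=0$. The rows of $M$ of \emph{type} $i$ are obtained from $e^{\chi_i/2}c_i$ by applying each of the $2^n$ sign patterns, and listing each result $m_i$ times. Then $M$ is tall and admissible.

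If $x$ is constant on types, then $M^\top\diag(e^x)M$ is diagonal. With $y=\chi+x\in\R^{\mathcal T}$, a row of type $i$ has leverage $2^{-n}e^{y_i}\Phi_i(y)$, where
\begin{equation}\label{eq:Phi}
\Phi_i(y)=\sum_{j\in\mathcal T}\frac{m_jK_{ij}}{\sum_{i'\in\mathcal T}m_{i'}K_{i'j}e^{y_{i'}}}+\frac{e^{-y_i}}{m_i}.
\end{equation}
This does not involve the $t_i$. By induction, every $x_k$ is constant on types.

\emph{Step 2: scalability.} Sinkhorn's theorem~\cite{sinkhorn} states that a positive matrix can be scaled by positive diagonal matrices to any positive row and column sums with equal totals. Let $a=n/\sum_jm_j>1$. Scale $K$ to row sums $am_i-1$ and column sums $m_j$, and write the row factors as $m_ie^{y_i}$. Then~\eqref{eq:Phi} gives $e^{y_i}\Phi_i(y)=a$ for all $i$. All leverage scores are equal at this point, so $r\one$ is a value of $\nabla f$, and $M$ is scalable.

\emph{Step 3: the dynamics near the orbit.} Put $y_{k,i}=\chi_i+x_{k,i}-x_{k,*}$, so that $y_{k,*}=0$, and let $\Psi_i=-\log(\Phi_i/\Phi_*)$. By~\eqref{eq:hb} and~\eqref{eq:Phi}, for $k\ge1$ and $i\in\Z_N$,
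\begin{equation}\label{eq:reduced}
\log\frac{\ell_{k,i}}{\ell_{k,*}}=y_{k,i}-\Psi_i(y_k),\qquad y_{k+1,i}=2\beta y_{k,i}-\beta y_{k-1,i}+\alpha\Psi_i(y_k).
\end{equation}
For fixed $\Lambda$, let $b\to\infty$. Uniformly on bounded sets of $y$ with $y_*=0$, we have $\Phi_*(y)\to1$ and
\begin{equation}\label{eq:limit}
\Phi_i(y)\to1+\sum_{j\in\Z_N}\frac{e^{-\Lambda\hat\xi(i+j)}}{1+\sum_{i'\in\Z_N}e^{y_{i'}-\Lambda\hat\xi(i'+j)}}\qquad(i\in\Z_N).
\end{equation}
Suppose that, for some $k$,
\begin{equation}\label{eq:tube}
y_*=0,\qquad|y_{i'}-\Lambda\xi(i'+k)|\le\epsilon\Lambda\quad\text{for all }i'\in\Z_N .
\end{equation}
Then each of the $N+1$ terms in~\eqref{eq:limit} is at most $e^{-\Lambda\psi(i+k)}$. This is clear for the term $1$ and for those $j$ with $\hat\xi(i+j)\ge\psi(i+k)$. For any other $j$, apply (iii) to the pair $(i+j,i+k)$ and keep only $i'=s-j$ in the denominator.

In the other direction, the denominator for $j=k$ is at most $N+1$, because $\xi+\epsilon<\hat\xi$. Since $\psi=\min(\hat\xi,0)$, this term and the term $1$ sum to at least $e^{-\Lambda\psi(i+k)}/(N+1)$. Hence, for $b$ large enough in terms of $\Lambda$, condition~\eqref{eq:tube} implies
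\begin{equation}\label{eq:forcing}
|\Psi_i(y)-\Lambda\psi(i+k)|\le C_0:=1+\log(N+1)\qquad(i\in\Z_N).
\end{equation}

\emph{Step 4: the iterates follow the orbit.} Let $e_{k,i}=y_{k,i}-\Lambda\xi(i+k)$, so that $e_0=0$. We have $y_{1,i}-y_{0,i}=-\alpha(g_{0,i}-g_{0,*})$, and $g_{0,i}-g_{0,*}$ is the logarithm of a ratio of squared row norms of $M$. Suitable large $t_i$, $i\in\mathcal T$, give these ratios any prescribed positive values. Choose them so that $e_1=0$.

By (i), \eqref{eq:reduced} and~\eqref{eq:forcing}, for $k\ge1$,
\[
\|e_k\|_\infty\le\epsilon\Lambda\quad\Longrightarrow\quad\|e_{k+1}-2\beta e_k+\beta e_{k-1}\|_\infty\le\alpha C_0 .
\]
Both roots of $z^2-2\beta z+\beta$ have modulus $\sqrt\beta<1$, so the impulse response of this recursion has a finite absolute sum $C_\beta$. If $\epsilon\Lambda\ge C_\beta C_0$, induction gives $\|e_k\|_\infty\le C_\beta C_0$ for all $k$. Therefore
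\[
\Big|\log\frac{\ell_{k,i}}{\ell_{k,*}}-\Lambda(\xi-\psi)(i+k)\Big|\le(C_\beta+1)C_0\qquad(k\ge1,\ i\in\Z_N).
\]
The right-hand side does not depend on $\Lambda$, and $\xi-\psi$ takes both signs. So for large $\Lambda$ the ratio $\ell_{k,i}/\ell_{k,*}$ exceeds $2$ on one residue class of $i+k$ and is below $1/2$ on another. The leverage scores are bounded away from zero because $(y_k)$ is bounded, so $(X_k)$ does not converge. At every step $k\ge1$ some ratio exceeds $2$, so the iterates stay a positive distance from $\mathcal M$.
\end{proof}

\end{document}
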